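# The Limits of Linearly Solvable Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham and Todorov showed that a risk-sensitive control problem has a linear Bellman equation when the control cost is a Rényi divergence whose order $a$ equals the risk parameter $\alpha$. They asked whether this is the most general linearly solvable family. We classify all pairs $(\alpha,a)$. On the two open regions $1<a<\alpha$ and $\alpha<a<0$, accuracy $\epsilon$ is reached by $O(\log(1/\epsilon))$ linear Bellman equations. Each equation contracts the error by $1/\max(a,1-a)$, whatever the horizon and the number of states. For every other rational pair with $a\ne\alpha$, approximating the value is P-hard, so no polylogarithmic number of rounds of linear algebra suffices unless P = NC. This includes the KL cost at every nonzero risk level. We also prove such a dichotomy for all smooth algebraic Bellman operators. In both results, tractability is decided by the range of a single curvature index.

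## 1 INTRODUCTION

Bellman equations are usually nonlinear. The best known exceptions are path-integral control (Kappen, 2005) and linearly solvable MDPs (Todorov, 2009). Dvijotham and Todorov (2011) unified these with risk-sensitive path-integral control in a family they called $\alpha$-RLCs, and left open whether a larger family exists.

Their theorem ties the order and weight of the control cost to the risk parameter. When the tie is broken, the exponential transformation no longer gives a linear equation. This alone proves little, since the problem might still yield to an instance-dependent transformation, a larger linear system, or a short sequence of linear systems. We determine when a reduction to linear algebra exists in this broad sense. The answer is a line, which is the known case, together with two two-dimensional regions.

Section 2 fixes notation. Section 3 states the classification, Theorem 1, and proves it from an algorithm (Theorem 2) and a hardness criterion (Theorem 3). Section 3.3 extends the classification beyond Rényi costs, and Section 3.4 discusses earlier work. Section 4 gives examples. Supporting lemmas are in the appendix.

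## 2 BACKGROUND

### 2.1 NOTATION

The state space $\mathcal X$ is finite. Write
$$\Psi^\gamma_p[f]=\gamma^{-1}\log \mathrm E_p[e^{\gamma f}],\qquad s_\gamma(t)=(e^{\gamma t}-1)/\gamma,$$
with $\Psi^0_p=\mathrm E_p$ and $s_0(t)=t$. Vector norms are sup norms. The letter $K$ denotes positive constants that depend only on the fixed parameters.

### 2.2 BELLMAN EQUATIONS

A *rule* is a monotone map $M:\mathbf R^k\to\mathbf R$ with $M(v+c)=M(v)+c$ for constants $c$. Rules are nonexpansive. Each state $x$ has a cost $q(x)$ and a rule $M_x$ acting on the values of its successors. Put $(Hv)(x)=q(x)+M_x(v)$.

- **First exit (FE).** Set $Hv=q$ on a terminal set $\mathcal T$, which is reachable from every state. Solve $v=Hv$.
- **Finite horizon (FH).** This is FE with time included in the state.
- **Infinite horizon (IH).** The successor graph is strongly connected. Solve $v+c=Hv$, where $c$ is the average cost.

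### 2.3 RÉNYI DIVERGENCES

Let $\mathbb D_a(p\|u)=\frac1{a(a-1)}\log\sum p^au^{1-a}$, with $\mathbb D_0(p\|u)=\mathrm{KL}(u\|p)$ and $\mathbb D_1(p\|u)=\mathrm{KL}(p\|u)$. The theorem of Dvijotham and Todorov rests on their identity
$$\min_{u\ll p}\ \mathbb D_a(p\|u)+\Psi^a_u[f]=\Psi^{a-1}_p[f],\qquad u^*\propto pe^{-f}.\tag{1}$$
It holds because the objective minus the right side equals $\mathbb D_a(p'\|u')\geq 0$, where $p'\propto pe^{(a-1)f}$ and $u'\propto ue^{af}$.

### 2.4 PARALLEL COMPLEXITY

*Evaluation* is the following task. The input is an FH problem with rational data and an integer $L$, in unary, that bounds the horizon and $|q|$. The output is the value of a given state to within $1/L$. Deterministic transitions are always allowed.

NC is the class of problems solvable in polylogarithmic parallel time with polynomially many processors. It contains the solution of linear systems. So, unless P = NC, a P-hard problem cannot be solved by polylogarithmically many rounds of polynomial-size linear systems with NC processing between rounds. Hardness is under NC reductions. We use two published results.

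- Evaluating monotone Boolean circuits is P-hard (Goldschlager, 1977).
- Every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses logarithmic space and polynomial time (Goldwasser, Kalai & Rothblum, 2015).

The configuration graph of this verifier is a circuit with binary maximum gates (prover bits), binary average gates (coins) and leaves in $\{0,1\}$. Its value is the best acceptance probability. Hence it is P-hard to decide whether such a circuit has value $1$ or at most $1/2$. Complementing gives the same for minimum and average gates.

## 3 CLASSIFICATION OF RISK SENSITIVE CONTROL PROBLEMS

**Definition 1.** An $(\alpha,a)$-problem with passive dynamics $\pi_0$ has the rules
$$M_x(v)=\min_{u\ll p}\ \mathbb D_a(p\|u)+\Psi^\alpha_u[v],\qquad p=\pi_0(\cdot|x).$$

A weighted cost $\lambda\mathbb D_a$ at risk $\alpha$ gives an $(\alpha\lambda,a)$-problem after all costs are divided by $\lambda$. So the definition covers every order, weight and risk level.

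**Theorem 1.** *Fix $\alpha$ and $a$, taken to be rational in the complexity statements.*

1. *If $a=\alpha$, the Bellman equation is equivalent to one linear equation (Dvijotham & Todorov, 2011), and evaluation is in NC.*
2. *Let $1<a<\alpha$ or $\alpha<a<0$. Then the linear equations (4) below, with $\beta$ whichever of $\alpha$ and $\alpha-\alpha/a$ has larger modulus, solve the FH, FE and IH problems in the sense of Theorem 2. Each equation after the first multiplies the error by at most $1/\max(a,1-a)$. Evaluation is in NC. With $\theta=a/\alpha$, the optimal control is*
$$\pi^*(x'|x)\propto\pi_0(x'|x)\big[1-\theta+\theta e^{\alpha(v^*(x')-m_x)}\big]^{-1/a},$$
*where $m_x$ is the unique root of the scalar equation in Lemma 2.*
3. *In all other cases evaluation is P-hard, even if each state has at most two successors.*

*Proof.* In case 1, identity (1) gives $M_x=\Psi_p^{\alpha-1}$. Evaluation is then a product of matrices, computed as in Lemma 3. Case 2 follows from Theorem 2 and Lemmas 2 and 3.

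For case 3, call $y$ *admissible* if $1+\alpha y>0$ and $1+ay>0$. Lemma 4 supplies, at admissible $y$, a probe in the sense of Definition 3 with exponent
$$\beta(y)=\alpha-\frac{1+\alpha y}{1+ay}.\tag{2}$$
The pairs not covered by cases 1 and 2 fall into three groups.

- *Either $a\neq0$ and $\alpha/a<1$, or $a=0$ and $\alpha<0$.* Take $1+ay=1/n$ or $y=-n$, respectively. Then $|\beta(y)|\ge n/K$ for large $n$, while $\beta(0)$ is fixed.
- *$0\le a<1$ and $\alpha>a$.* Then $\beta$ vanishes at the admissible point $y=(\alpha-1)/(\alpha(1-a))$. It is nonzero at every other admissible point, and we fix one of them.
- *$a=1<\alpha$.* Then $\beta(n)=(\alpha-1)/(1+n)$, while $\beta(0)\neq0$.

At all these points, the quantity $Z$ of Lemma 4 is polynomial in $n$. When $\alpha>a$, the points also lie above a fixed admissible $y_1<0$, as that lemma requires.

Given $R$, take $n$ to be a large multiple of $R^2$. Take $\Delta$ of order $1/R$ in the first group and of order $R$ in the other two. The hypothesis of Theorem 3 then holds. □

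### 3.1 REDUCTION TO LINEAR EQUATIONS

**Definition 2.** A rule is *pinched in* $[\beta_-,\beta_+]$ if for every $v$ there is a distribution $P_v$, positive on all successors, such that
$$\Psi^{\beta_-}_{P_v}[f]\le M(v+f)-M(v)\le\Psi^{\beta_+}_{P_v}[f]\quad\text{for all }f.\tag{3}$$

Suppose that all rules of a problem are pinched in one interval that excludes $0$. Let $\beta$ be the endpoint of larger modulus, $\beta'$ the other endpoint, and $\kappa=\beta/\beta'\geq1$. Given $v$, put $r=Hv-v$ and let $P$ be the matrix with rows $P_v$. Solve for $z>0$:
$$\begin{aligned}\text{FH, FE:}&\quad z=e^{\beta r}Pz\ \text{ off }\mathcal T,\qquad z=e^{\beta r}\ \text{ on }\mathcal T,\\ \text{IH:}&\quad e^{\beta c^+}z=e^{\beta r}Pz.\end{aligned}\tag{4}$$
Set $v^+=v+\beta^{-1}\log z$. Repeating this step from any $v_0$ defines $v_k$, and also $c_k$ in IH.

**Theorem 2.** *In FE, assume that the first system (4) has a positive solution. This is automatic in FH and IH. Then all later systems have one, and the Bellman equation has a solution. The solution $v^*$ (FH, FE) or the average cost $c^*$ (IH) is unique. For $k\ge1$,*
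$$|v_{k+1}-v^*|\le(1-1/\kappa)|v_k-v^*|\ \text{ at every state},\qquad |c_{k+1}-c^*|\le(1-1/\kappa)|c_k-c^*|,$$
*respectively.*

For $(\alpha,a)$-problems, the FE assumption holds with $v_0=0$ whenever $\beta q\le0$ off $\mathcal T$.

*Proof.* Replacing $M(v)$ by $-M(-v)$ and $q$ by $-q$ if necessary, assume $\beta\le\beta'<0$.

*FH and FE.* Call $v$ a subsolution if $v\le Hv$, and $w$ a supersolution if $Hw\le w$. We claim $v\le w$. Otherwise a maximizer $x$ of $v-w$ is nonterminal, and (3) gives $(v-w)(x)\le\Psi^{\beta'}_{P_w}[v-w]$. So all successors of $x$ are also maximizers. Following a path to $\mathcal T$ gives a contradiction. In particular solutions are unique, and so are positive solutions of (4).

The increment $\delta=v^+-v$ satisfies $\delta=r+\Psi^\beta_P[\delta]$ off $\mathcal T$ and $\delta=r$ on $\mathcal T$. The lower bound in (3) therefore shows that $v^+$ is a subsolution.

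Now let $v$ be any subsolution, so that $r\ge0$. The chain $P$ reaches $\mathcal T$ almost surely, so $z(x)=\mathrm E_x\exp(\beta\sum_t r(x_t))\in(0,1]$ solves (4). Off $\mathcal T$ we have
$$\kappa\delta=\kappa r+\Psi_P^{\beta'}[\kappa\delta]\ge r+\Psi_P^{\beta'}[\kappa\delta],$$
and on $\mathcal T$ we have $\kappa\delta\ge r$. By the upper bound in (3), $v+\kappa\delta$ is a supersolution. Thus the iterates $H^nv$ increase to a solution $v^*$, and
$$v+\delta\le v^*\le v+\kappa\delta.$$
This gives the rate.

*IH.* The Perron–Frobenius theorem solves (4). If $v+c\le Hv$ and $Hw\le w+c'$, then evaluating at a maximizer of $v-w$ gives $c\le c'$. As before, $(v^+,c^+)$ is a subsolution. If $(v,c)$ is a subsolution, then
$$\delta+(c^+-c)=(r-c)+\Psi^\beta_P[\delta],\qquad r-c\ge0.$$
Multiplying by $\kappa$ shows that $(v+\kappa\delta,\ c+\kappa(c^+-c))$ is a supersolution. The rate follows once a solution exists.

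For existence, apply (3) at $0$. It bounds $M_x(v)$ by $v(x')$ plus a constant, for each successor $x'$. By strong connectivity, the subsolutions with $c\ge c_1$ and $\min v=0$ form a compact set. Choose one that maximizes $c$. If $r-c\not\equiv0$, the matrix $e^{\beta(r-c)}P$ has Perron root below one. Then $c^+>c$, a contradiction. □

The proof produces supersolutions that converge at the same rate. By monotonicity, a policy that is greedy for a supersolution costs no more than that supersolution. So the method also yields near-optimal policies.

### 3.2 A CRITERION FOR HARDNESS

A *circuit* is an acyclic network of rules from a given family, with rational additive constants. Inserting deterministic states turns it into an FH problem.

**Definition 3.** A $(\beta,\Lambda)$-*probe* is an NC procedure with the following behavior. Given $1/\eta$ in unary, it outputs a vector $d\in\mathbf Z^k$, with $k=O(1)$, and a circuit $G$ that is a rule in $k$ variables. The size and constants of $G$ are at most $\mathrm{poly}(\Lambda/\eta)$. For some probability vector $w$ and symmetric matrix $A$,
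$$\big|G(\xi)-w\cdot\xi-\tfrac12\xi^TA\xi\big|\le\Lambda\|\xi\|^3+\eta\quad\text{for }\|\xi\|\le1/\Lambda,$$
$$d^TAd=\beta\,\mathrm{Var}_w(d),\qquad \|d\|,\ \|A\|,\ 1/\mathrm{Var}_w(d)\le\Lambda.$$
We call $\beta$ its exponent.

**Theorem 3.** *Suppose that, given $R$ in unary, one can construct in NC a $(\beta_1,\Lambda)$-probe, a $(\beta_2,\Lambda)$-probe, the sign of $\beta_1$ and a rational $\Delta>0$, with $\Lambda,\Delta,1/\Delta\le\mathrm{poly}(R)$. Suppose that $|\beta_1|\Delta\ge R$ and that one of the following holds for all large $R$:*

- *$|\beta_2|\Delta\le1/R$;*
- *$\beta_1\beta_2<0$ and $|\beta_2|\Delta\ge R$.*

*Then evaluation is P-hard.*

*Proof.* From one probe we build a gadget with inputs $X,Y\in[0,\Delta]$. It is a monotone finite-difference scheme for $\partial_t\varphi=\varphi''+\beta\varphi'^2$.

Fix an even $N$. Hold $V_i=X$ for $i\le0$ and $V_i=Y$ for $i\ge N$. Start the interior sites at $0$ and update them repeatedly by
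$$\Phi(V)_i=G\big((U_{i+d_j})_j\big),\qquad U_m=G\big((V_{m-d_l})_l\big).$$
The output is $V_{N/2}$.

*Consistency.* Let $V_i=\varphi(i/N)$, where the first five derivatives of $\varphi$ are at most $\mathrm{poly}(R)$ on $[-1,2]$. Taylor expansion shows that $U$ samples the function
$$\varphi-N^{-1}\varphi'\,\mathrm E_wd+\tfrac12N^{-2}\big(\varphi''\,\mathrm E_wd^2+\varphi'^2\,d^TAd\big)$$
up to an error $\mathrm{poly}(R)N^{-3}+\eta$. The second application of $G$ cancels the first-order term and gives
$$\Phi(V)_i-V_i=\frac{\mathrm{Var}_w(d)}{N^2}\big(\varphi''+\beta\varphi'^2\big)(i/N)+O\big(\mathrm{poly}(R)N^{-3}+\eta\big).\tag{5}$$
We choose $N$, then the number of updates $J$, then $1/\eta$, each a sufficiently large polynomial in $R$. The error in (5) is then at most half of each margin used below. Since $\Phi$ is monotone, a barrier that lies below $V$ initially and on the boundary stays below $V$, provided it rises no faster than $\Phi$ raises it.

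*Maximum.* Suppose $\beta\Delta\ge R\ge3$. Put $\varphi(x)=-(2/\beta)e^{\lambda x}$ with $e^\lambda=\beta\Delta$. On $[0,1]$,
$$\varphi''+\beta\varphi'^2=(2\lambda^2/\beta)e^{\lambda x}(2e^{\lambda x}-1)\ge2/\beta.$$
Also $\varphi\le0$ everywhere and $\varphi\le-2\Delta$ for $x\ge1$. So after $n$ updates,
$$V_i\ge\min\{X,\ n/(\beta\Lambda N^2)\}+\varphi(i/N).$$
The output is therefore at least $X-2\Delta/\sqrt R$. Reflecting the barrier gives the same bound with $Y$. Since $|G(0)|\le\eta$, the output is at most $\max(X,Y)+2J\eta$. The gadget thus computes the maximum to within $2\Delta/\sqrt R$.

If $\beta\Delta\le-R$, start the interior at $\Delta$. The same argument applied to $\Delta-V$ gives the minimum.

*Average.* Suppose $|\beta|\Delta\le1/R$ and $R\geq4$. Put $b_*=4\Delta/R$ and
$$\varphi_b(x)=X+(Y-X)x-b(1+x-x^2),\qquad b_*\le b\le\Delta.$$
On $[0,1]$ we have $\varphi_b''+\beta\varphi_b'^2\ge2b-4|\beta|\Delta^2\ge b_*$. For large $N$, $\varphi_b$ lies below the boundary values at every site that the update reads. Also $\varphi_\Delta\le0$ on $[0,1]$.

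Lowering $b$ from $\Delta$ to $b_*$, by at most $b_*/(3\Lambda N^2)$ per update, therefore gives a lower barrier. Reversing the sign of $b$ gives an upper barrier. The output is within $5\Delta/R$ of $(X+Y)/2$.

*Reduction.* Take a hard circuit from Section 2.4. Under the first alternative, use average gates with maximum or minimum gates, according to the sign of $\beta_1$. Under the second, use a monotone Boolean circuit. Scale the values by $\Delta$ and replace each of the $n$ gates by its gadget. Gadgets are nonexpansive, so the total error is at most $5n\Delta/\sqrt R$. With $R=(50n)^2$ this is $\Delta/10$, which preserves the gap of $\Delta/2$. □

### 3.3 GENERAL CONTROL COSTS AND RISK MEASURES

The same dichotomy holds without any reference to Rényi divergences. For a $C^2$ rule with positive partial derivatives, define its *local exponents* as the numbers
$$\frac{d^T\nabla^2M(v)\,d}{\mathrm{Var}_{\nabla M(v)}(d)},\qquad v\in\mathbf R^k,\ d\text{ nonconstant}.$$
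The rule of an $\alpha$-RLC has the single exponent $\alpha-1$. Call a rule *algebraic* if $z\mapsto\exp M(\log z)$ is semialgebraic over $\mathbf Q$.

**Theorem 4.** *Fix a nonempty finite set of algebraic $C^3$ rules, each with at least two variables and positive partial derivatives. Let $E$ be the set of all their local exponents.*

- *If $E=\{0\}$, the Bellman equation is linear and evaluation is in NC.*
- *If $E$ lies in a compact interval that excludes $0$, then Theorem 2 applies and evaluation is in NC.*
- *Otherwise evaluation is P-hard.*

*Proof.* If $E=\{0\}$, all Hessians vanish and the rules are affine. In the second case, Lemma 1 gives pinching. The function $e^M$ and the $v$-derivatives of $M$ are semialgebraic in $z=e^v$. By quantifier elimination, they can be compared with rationals by fixed formulas. A parallel grid search then computes $M$ and $\log\nabla M$ as Lemma 3 requires.

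For hardness, note that rational $z>0$ and nonconstant integer $d$ give a probe $G(\xi)=M(\log z+\xi)-M(\log z)$, with the constants rounded to rationals. Its exponent is the local exponent at $(\log z,d)$. If $E$ contains both signs, continuity gives two fixed probes of opposite sign, and Theorem 3 applies.

Otherwise, either $E$ is unbounded, or $E$ contains a nonzero number and has $0$ in its closure. For real $n\geq1$, consider pairs $(z,d)$ with $\|d\|<1$ whose exponent has modulus greater than $n$ in the first case, or less than $1/n$ in the second. They form a nonempty open set.

Let $\Lambda(n)$ be the infimum of those $\Lambda$ for which this set contains a ball of radius $1/\Lambda$ on which the following are at most $\Lambda$:

- $z_j$ and $1/z_j$;
- $1/\mathrm{Var}_{\nabla M}(d)$;
- the $v$-derivatives of $M$ up to order three.

The function $\Lambda(n)$ is finite and semialgebraic, so it grows at most polynomially. Hence a grid of polynomial size contains a point that has these properties on a ball of radius $1/\mathrm{poly}(n)$. We find one by testing a fixed quantifier-free formula at all grid points. Scaling $d$ to an integer vector does not change the exponent, and it gives a probe with parameter $\mathrm{poly}(n)$. Pair this with a fixed probe of nonzero exponent, take $n=KR^2$, and apply Theorem 3. □

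### 3.4 CONNECTIONS TO PREVIOUS WORK

#### 3.4.1 Exact Linearization

Case 1 of Theorem 1 and identity (1) are due to Dvijotham and Todorov (2011). Later work found further exactly linear problems. Ito and Kashima (2024) did so for Rényi-based control as inference, and Bhole et al. (2025) for equal KL weights on policies and transitions. Tomar and Tanaka (2026) did so for a class of general-sum differential games. These results identify parameter choices that give one linear equation. Theorems 1 and 4 decide what happens at every parameter choice in their respective families.

#### 3.4.2 Linear Bounds and Iterations

Bounding a nonlinear problem by exponentially transformed linear ones is an established idea; see Frei and Schweizer (2008) and Leong, Horowitz and Burdick (2016). Satoh, Kappen and Saeki (2017) iterate linear path-integral problems for diffusions. Step (4) is Newton's method in the variable $e^{\beta v}$. In the variable $v$, Newton's method is policy iteration (Puterman & Brumelle, 1979; Li et al., 2023). The scalar representation in Lemma 2 is a form of optimized certainty equivalent (Ben-Tal & Teboulle, 2007).

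#### 3.4.3 Hardness

Papadimitriou and Tsitsiklis (1987) proved that ordinary MDPs are P-complete. Their reduction has exact minimum and average gates available. Here these gates must be built from the given rules, to polynomial accuracy. The comparison argument we use for this is the standard one for monotone consistent schemes (Barles & Souganidis, 1991).

## 4 EXAMPLES

**KL costs.** Take $a=0$. Evaluation is P-hard for every rational $\alpha\ne0$. So, unless P = NC, Dvijotham and Todorov had to give up the KL cost to obtain a risk-sensitive linear theory. For $\alpha<0$, our hard instances use exponentially small passive probabilities, written in binary.

**Changing the price of control.** Multiply the cost $\mathbb D_\alpha$ of an $\alpha$-RLC by a rational $\lambda>0$. If $\alpha\notin[0,1]$, every $\lambda\ge1$ is tractable and every $\lambda<1$ is P-hard. For $\alpha=2$ and $\lambda>1$, each linear equation at least halves the error. If $0<\alpha\le1$, every $\lambda\neq1$ is P-hard.

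**State-dependent risk.** Let the rule at $x$ be that of an $\alpha(x)$-RLC, with $\alpha(x)$ drawn from a fixed finite set of rationals. Evaluation is in NC if these numbers are all below $1$, all above $1$, or all equal to $1$. Otherwise it is P-hard, by Theorem 4.

## 5 CONCLUSIONS

The $\alpha$-RLCs are not the largest family that reduces to linear algebra. Among Rényi costs, and assuming P ≠ NC, the largest family consists of the $\alpha$-RLCs and the two regions of Theorem 1. On those regions the reduction uses logarithmically many linear equations rather than one.

The hardness results concern finite horizons. Theorem 4 assumes smooth algebraic rules, and a classification of arbitrary rules remains open.

## 6 Appendix

**Lemma 1.** *A $C^2$ rule with positive partial derivatives, whose local exponents lie in $[\beta_-,\beta_+]\not\ni0$, is pinched in that interval with $P_v=\nabla M(v)$.*

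*Proof.* For $\gamma\in\{\beta_-,\beta_+\}$ and $t\in[0,1]$, put
$$f_t=\gamma^{-1}\log(1-t+te^{\gamma f}),\qquad \Gamma(t)=\gamma^{-1}e^{\gamma M(v+f_t)}.$$
Since $\ddot f_t=-\gamma\dot f_t^2$,
$$\Gamma''=e^{\gamma M}\big(\dot f_t^T\nabla^2M\,\dot f_t-\gamma\,\mathrm{Var}_{\nabla M}(\dot f_t)\big).$$
So $\Gamma$ is convex for $\gamma=\beta_-$ and concave for $\gamma=\beta_+$. Comparing $\Gamma(1)$ with $\Gamma(0)+\Gamma'(0)=\gamma^{-1}e^{\gamma M(v)}\mathrm E_{P_v}[e^{\gamma f}]$ gives (3). □

**Lemma 2.** *Let $1<a<\alpha$ or $\alpha<a<0$, and let $\theta=a/\alpha\in(0,1)$. Put*
$$\ell(t)=a^{-1}\log(1-\theta+\theta e^{\alpha t}),\qquad F(m)=m+\Psi^{a-1}_p[\ell(v-m)].$$
*The equation $F'(m)=0$ has a unique root $m^*$. We have $M(v)=F(m^*)$, with minimizer $u\propto pe^{-\ell(v-m^*)}$. The rule is pinched between $\alpha$ and $\alpha(1-1/a)$, so that $1-1/\kappa=1/\max(a,1-a)$. Both $M(v)$ and $\log P_v$ can be computed to inverse-polynomial accuracy in NC.*

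*Proof.* Put $\tau=\theta\ell'(v-m)\in(0,1)$, $\nu\propto pe^{(a-1)\ell(v-m)}$ and $\zeta=1-1/a>0$. Then $F'=1-\mathrm E_\nu\tau/\theta$, and $\ell''(v-m)=\alpha\tau(1-\tau)/\theta$. Viewed as a function of $(v,m)$, $F$ has second derivative $(\alpha/\theta)Q_\zeta(d-c)$ in the direction $(d,c)$, where
$$Q_\zeta(f)=\mathrm E_\nu[\tau(1-\tau)f^2]+\zeta\,\mathrm{Var}_\nu(\tau f).$$
This form lies between $\min(1,\zeta)\,Q_1$ and $\max(1,\zeta)\,Q_1$, and
$$Q_1(f)=\mathrm E_\nu[\tau f^2]-(\mathrm E_\nu[\tau f])^2.$$
In particular $F''$ has the sign of $\alpha$, and
$$|F''|\ge K^{-1}\,\mathrm E_\nu\tau\,(1-\mathrm E_\nu\tau).\tag{6}$$
Since $\tau$ is monotone in $v-m$ and equals $\theta$ at $0$, $F'$ has exactly one root. It lies in $[\min v,\max v]$.

*The value.* Define
$$W(u,m)=\mathbb D_a(p\|u)+m+\Psi^a_u[\ell(v-m)]=\mathbb D_a(p\|u)+m+\ell(\Psi^\alpha_u[v]-m).$$
By (1), $\min_uW=F(m)$, attained at $u_m\propto pe^{-\ell(v-m)}$. As a function of $m$, $W$ has the unique stationary point $\Psi_u^\alpha[v]$, where it equals the objective of Definition 1. This point is a minimum if $\alpha>0$ and a maximum if $\alpha<0$.

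If $\alpha>0$, exchanging the two minima gives the claim. If $\alpha<0$, then $\partial_mW(u_{m^*},m^*)=F'(m^*)=0$. So $(u_{m^*},m^*)$ is a saddle point, and the claim follows again.

*Pinching.* By the implicit function theorem $M$ is smooth, with gradient $w=\nu\tau/\theta$ and
$$d^T\nabla^2M\,d=(\alpha/\theta)\min_cQ_\zeta(d-c).$$
At $m^*$ we have $Q_1(f)=\theta\,\mathrm{Var}_w(f)+\theta(1-\theta)(\mathrm E_wf)^2$. Hence $\min_cQ_1(d-c)=\theta\,\mathrm{Var}_w(d)$. All local exponents therefore lie between $\alpha$ and $\alpha\zeta$, and Lemma 1 applies.

*Computation.* Inequality (6) gives $|F'(m)|\ge K^{-1}\min(1,|m-m^*|)$. The functions $F$, $F'$ and $\log(\nu\tau)$ are $K$-Lipschitz in $m$. A parallel search over a polynomial grid therefore suffices. □

**Lemma 3.** *Suppose that the rules are pinched in a fixed interval excluding $0$, that $M(0)$ is bounded, and that $P_v$ is unchanged when a constant is added to $v$. Suppose that $M(v)$ and $\log P_v$ can be computed in NC to inverse-polynomial accuracy when $e^v$ is rational. Then evaluation is in NC.*

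*Proof.* Assume $\beta<0$, and let $T$ be the horizon. In FH, system (4) is solved by a balanced product of $T$ nonnegative matrices. There is no cancellation, so relative errors add. Thus $v^+$ can be computed in NC to any inverse-polynomial accuracy $\eta$, and rounded so that its exponential is rational.

A computed iterate $\tilde v$ is within $\eta$ of a subsolution, so $H\tilde v\ge\tilde v-2\eta$. Subtracting $2\eta(T-t+1)$ at time $t$ makes it an exact subsolution. This does not change $\tilde v^+$, because the shifts telescope. By the proof of Theorem 2, the errors satisfy
$$e_{k+1}\le(1-1/\kappa)\big(e_k+2\eta(T+1)\big)+\eta.$$
From $v_0=0$ we have $e_1\le\mathrm{poly}(L)$. So $O(\log L)$ steps suffice. □

**Lemma 4.** *Fix rational $\alpha\ne a$ and an admissible $y_1<0$. Let $y$ be rational and admissible, with $y\ge y_1$ if $\alpha>a$. Put*
$$l=\exp(-s_a^{-1}(y)),\qquad Z=1+|y|+(1+\alpha y)^{-1}+(1+ay)^{-1}+l^{-1}.$$
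*Then the $(\alpha,a)$-rules with two successors have a $(\beta(y),\mathrm{poly}(Z))$-probe, with $\beta(y)$ as in (2).*

*Proof.* Let $M_p$ be the rule with passive probabilities $(p,1-p)$. Let $C(u)$ be the cost of the control $(u,1-u)$. Parametrize $y=s_\alpha(t)$, and define
$$g(t)=s_{a-1}\big(s_a^{-1}(y)\big).$$
Differentiation gives $g'=(1+\alpha y)\,l$ and $g''/g'=\beta(y)$.

*Step 1: rare jumps.* Put $\omega=p(1+|y|)^2(1+l)$. We show that, for $\omega\le1/K$,
$$|M_p(t,0)-p\,g(t)|\le K\omega^2.\tag{7}$$
The objective is $I(u)=C(u)+s_\alpha^{-1}(uy)$. Identity (1) says that, whenever $1+a\tilde y>0$,
$$C(u)+s_a^{-1}(u\tilde y)\ge s_{a-1}^{-1}\big(p\,s_{a-1}(s_a^{-1}(\tilde y))\big).\tag{8}$$
Take $\tilde y=y$ and put $e=s_\alpha^{-1}-s_a^{-1}$. Then
$$I(u)\ge s_{a-1}^{-1}(pg)+e(uy),$$
with equality at some $u\le2pl$. Near zero, $e(x)=O(x^2)$ and $s_{a-1}^{-1}(x)=x+O(x^2)$. Also $|pg|\le K\omega$. This proves the upper bound in (7). If $\alpha<a$, then $e\ge0$ and the lower bound follows as well.

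If $\alpha>a$, we first locate the minimizer. There is a fixed $\tilde y$ such that
$$s_\alpha^{-1}(uy_1)-s_a^{-1}(u\tilde y)\ge u/K\qquad\text{for }0\le u\le1.$$
For $a>0$, take $\tilde y=\alpha y_1/a$. For $a\le0$, take $\tilde y$ very negative and use the convexity inequality $s_a^{-1}(u\tilde y)\le u\,s_a^{-1}(\tilde y)$.

Since $y\ge y_1$, inequality (8) now gives $I(u)\ge u/K-Kp$. On the other hand $I(p)\le Kp|y|$. So the minimizer satisfies $u\le Kp(1+|y|)$, and there $|e(uy)|\le K\omega^2$. This proves (7).

*Step 2: the probe.* Put $\beta=\beta(y)$, $\rho=p\,g'(t)$ and
$$G_0(X,Y)=M_p(X+t,Y)-p\,g(t).$$
The logarithmic $t$-derivatives of $1+\alpha y$, $1+ay$, $l$ and $g'$ are at most $\mathrm{poly}(Z)$. So is $|g'''/g'|$, and $\omega\le\mathrm{poly}(Z)\,\rho$. These bounds hold on an interval of radius $1/\mathrm{poly}(Z)$ around $t$. So does (7), after lowering $y_1$ slightly.

Taylor expansion then gives some $\Lambda=\mathrm{poly}(Z)$ such that, for $\rho\le1/\Lambda$ and $|X-Y|\le1/\Lambda$,
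$$\big|G_0(X,Y)-\Psi^\beta_{(\rho,1-\rho)}[(X,Y)]\big|\le\rho\Lambda\big(|X-Y|^3+\rho\big).$$
Choose $p$ to be a power of two with $\eta/(4\Lambda)\le\rho\le\eta/\Lambda$. It has polynomially many bits. Rounding the two constants in $G_0$ to within $\rho^2$ changes only $\Lambda$, by a constant factor.

Iterate $Y\leftarrow G_0(X,Y)$ a total of $J$ times, where $1/4\le J\rho\le1$. The same iteration with $\Psi^\beta_{(\rho,1-\rho)}$ stays between $X$ and $Y$. It ends at $\Psi^\beta_{(w,1-w)}[(X,Y)]$, where $w=1-(1-\rho)^J\in[1/5,3/4]$. By nonexpansiveness, the two iterations differ by at most $\Lambda|X-Y|^3+O(\eta)$. Finally,
$$\Psi^\beta_{(w,1-w)}[\xi]=\mathrm E\,\xi+\tfrac\beta2\mathrm{Var}(\xi)+O(\beta^2\|\xi\|^3).$$
After enlarging $\Lambda$ and rescaling $\eta$, the iterated circuit with $d=(1,0)$ is the required probe. □
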